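# A Simple Proof of the Bipartite Dependent Rounding Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Gandhi, Khuller, Parthasarathy and Srinivasan showed that values in [0,1] on the edges of a bipartite graph can be rounded in randomized polynomial time with exact marginals, with every degree rounded up or down, and with negative correlation at each vertex. We give a self-contained proof of this theorem using a three-step recursive form of swap rounding. All fractional values are computed deterministically, and only integral vectors are random. The usual supermartingale estimate is replaced by one observation: in each step, the events whose joint probability we must bound are either independent or incompatible.

## 1. Introduction

Independent rounding of a fractional solution gives good tail bounds, but it violates cardinality constraints. Building on Ageev & Sviridenko [1] and Srinivasan [14], Gandhi, Khuller, Parthasarathy and Srinivasan [8] showed how to keep both the constraints and the tail bounds at every vertex of a bipartite graph. We first recall their theorem.

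Let $(A,B,E)$ be a bipartite graph with a value $x_e\in[0,1]$ on each edge. The theorem states that a randomized polynomial-time algorithm can produce $X\in\{0,1\}^E$ with three properties.

**(P1): Marginals.** Each edge $e$ has $\Pr[X_e=1]=x_e$.

**(P2): Degrees.** For a vertex $v$, put $d_v=\sum_{e\ni v}x_e$ and $D_v=\sum_{e\ni v}X_e$. Every outcome has $D_v\in\{\lfloor d_v\rfloor,\lceil d_v\rceil\}$ for all $v$.

**(P3): Negative correlation.** If $S$ is a set of edges at one vertex and $b\in\{0,1\}$, then

$$\Pr[X_e=b\text{ for all }e\in S]\le\prod_{e\in S}\Pr[X_e=b].$$

The proof in [8] moves a fractional vector at random along cycles and maximal paths, with two step sizes and probabilities chosen to balance them. It obtains (P2) by following each vertex until at most one of its edges is fractional. Property (P3) comes from showing that products of coordinates form supermartingales. Chekuri, Vondrák & Zenklusen [3, Lemma 4.1] give this argument as a second-moment calculation, and Harvey & Olver [10] express it through concavity in the matroid setting. Doerr [5] gives a different proof by induction on binary digits, for values with finite binary expansions. His extension to all rationals [6] needs further tools.

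Our proof applies to arbitrary values. It compares with these as follows.

**(a) The scheme.** We take any integral vector $Z$ whose errors, on edges and on degrees, are all less than 1. If the largest error is $\mu$, we magnify the errors by $1/\mu$ and round recursively. We then keep each cycle of the resulting change with probability $\mu$.

These ingredients are known. Magnification is the usual constructive step in Carathéodory's theorem. Random merging of integral solutions along alternating paths and cycles goes back to Arora, Frieze & Kaplan [2], and the scheme is a form of the swap rounding of [3, 4]. Working with circulations is also standard; see, e.g., Kang & Payor [11].

**(b) The analysis.** This is our contribution. Property (P2) holds because every edge value and degree is copied from one of two valid roundings. Property (P1) is linearity of expectation. For (P3), two edges of $S$ on the same cycle always receive different values, while edges on different cycles receive independent coins. The induction is modeled on Doerr's, with the ratio $\mu$ in place of $1/2$. This choice makes the recursion end on every input.

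The simplification is that no random fractional process, balancing of step sizes, or second-order estimate remains. The price is one short classical lemma, which supplies $Z$. The older proof can be compressed to a similar length by combining circulations with concavity. We claim a more elementary argument than that version, but not a shorter one or a faster algorithm.

**(c) Existence without recursion.** If only the existence of a suitable distribution is wanted, the recursion can be dropped too. Section 3 obtains one as a stationary distribution of a Markov chain. That section gives no polynomial-time sampler and is not used in the main proof.

## 2. The Rounding Scheme

As in [8], the algorithm may do arithmetic on the input values and toss biased coins. We check the sizes of the numbers at the end.

### 2.1. Circulation formulation

Direct every edge from $A$ to $B$. Add a vertex $r$, an arc $(r,i)$ for each $i\in A$, and an arc $(j,r)$ for each $j\in B$. There are now $m=|E|+|A|+|B|$ *arcs*; the word *edge* is reserved for members of $E$. A *circulation* is a real vector on the arcs, with entries of either sign, whose inflow equals its outflow at every vertex.

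A vector on $E$ extends uniquely to a circulation, in which the new arc at $v$ carries the degree of $v$. We identify each vector with its extension. Call an integral circulation $Z$ a *rounding* of $x$ if $|x_e-Z_e|<1$ on every arc, that is, if $Z_e\in\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$. Any rounding is 0/1 on $E$ and has the degrees required by (P2).

By a *cycle* we mean a simple cycle of the underlying undirected graph, with a direction of traversal. We view it as the circulation $C$ that is $+1$ on its forward arcs, $-1$ on its backward arcs, and $0$ elsewhere. It *follows* a circulation $g$ if $C_eg_e>0$ on all its arcs. Two edges at a vertex either both leave it or both enter it. Hence

$$C_e=-C_f\quad\text{whenever a cycle $C$ contains two edges $e,f$ with a common vertex.}\tag{1}$$

The next two lemmas are classical [7].

**Lemma 2.1** *Any circulation $g$ can be written in polynomial time as $\sum_k\lambda_kC_k$, with at most $m$ terms, where each $\lambda_k>0$ and each $C_k$ is a cycle following $g$. If all entries of $g$ lie in $\{0,\pm1\}$, the cycles are arc-disjoint and each $\lambda_k=1$.*

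**Proof:** Suppose $g\ne0$. Discard the arcs with $g_e=0$ and reverse those with $g_e<0$. A vertex that can be entered can also be left, so walking until a vertex repeats gives a cycle $C$ following $g$. Subtract $\lambda C$, where $\lambda$ is the least $|g_e|$ on $C$, and repeat. Each subtraction makes another entry zero and reverses no sign. In the $\{0,\pm1\}$ case, $\lambda=1$ and all entries on $C$ become zero. ∎

**Lemma 2.2** *A rounding of $x$ can be found deterministically in polynomial time.*

**Proof:** Start with $Z=0$. While some arc has error $|x_e-Z_e|\ge1$, add to $Z$ a cycle through that arc which follows $x-Z$; Lemma 2.1 provides one. Each error $t$ on the cycle is positive and becomes $|t-1|$. So errors below 1 stay below 1, and the others drop by 1. The nonnegative integer $\sum_e\lfloor|x_e-Z_e|\rfloor$, initially at most $3|E|$, therefore decreases every time. ∎

### 2.2. Algorithm

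**Algorithm Round$(x)$:**

1. Find a rounding $Z$ of $x$ by Lemma 2.2. Let $\mu<1$ be the maximum of $|x_e-Z_e|$ over all arcs. If $\mu=0$, return $Z$.

2. Let $y=Z+(x-Z)/\mu$, and let $Y=\mathrm{Round}(y)$.

3. Split $Y-Z$ into arc-disjoint cycles by Lemma 2.1. Add each cycle to $Z$ independently with probability $\mu$, and return the result $X$.

Note that $Z$, $\mu$ and $y$ are not random, and that

$$x=(1-\mu)Z+\mu y.\tag{2}$$

### 2.3. Analysis

The next three lemmas are proved by induction on the number of arcs where $x$ is not an integer. If there are none, then $\mu=0$ and $X=x$, and all three are immediate. Otherwise $0<\mu<1$.

**Lemma 2.3** *The algorithm is well defined, makes at most $m$ recursive calls, and returns a rounding of $x$. In particular, (P2) holds.*

**Proof:** Let $I_e=[\lfloor x_e\rfloor,\lceil x_e\rceil]$. If $x_e$ is an integer, then $y_e=Z_e=x_e$. Otherwise $I_e$ has length 1, and $y_e$ is reached by moving a distance of at most 1 from its endpoint $Z_e$ in the direction of $x_e$. Thus $y_e\in I_e$ on every arc, and $y$ is a legal input.

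On an arc attaining the maximum in step 1, the distance moved is exactly 1. So $y$ has fewer non-integral arcs than $x$. This bounds the number of calls and lets us apply the induction hypothesis to $y$.

Since $Y$ is a rounding of $y$, both $Y_e$ and $Z_e$ are integers in $I_e$. Hence $Y-Z$ has entries in $\{0,\pm1\}$, as step 3 requires. The output is a circulation with $X_e\in\{Y_e,Z_e\}$ on every arc, so it is a rounding of $x$. ∎

**Lemma 2.4** *Property (P1) holds.*

**Proof:** Step 3 gives

$$\mathbf E[X\mid Y]=(1-\mu)Z+\mu Y.\tag{3}$$

By induction $\mathbf E[Y]=y$, so $\mathbf E[X]=x$ by (2). ∎

**Lemma 2.5** *Property (P3) holds.*

**Proof:** Fix $S$ and $b$. For $t\in[0,1]$, write $\hat t=t$ if $b=1$ and $\hat t=1-t$ if $b=0$. Then $\hat X_e$ is the indicator of $X_e=b$, and (2) and (3) remain true on every edge with hats added.

Condition on $Y$, which fixes the cycles of step 3. There are two cases.

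- *Some cycle contains two edges $e,f\in S$.* By (1), one of them goes from 0 in $Z$ to 1 in $Y$, and the other goes from 1 to 0. So $X_e\ne X_f$ whether or not the cycle is added, and $\prod_{g\in S}\hat X_g=0$.
- *No cycle contains two edges of $S$.* Then each $X_e$ with $e\in S$ is constant or has a coin of its own, so these variables are independent.

In either case, (3) gives

$$\mathbf E\Big[\prod_{e\in S}\hat X_e\ \Big|\ Y\Big]\le\prod_{e\in S}\big((1-\mu)\hat Z_e+\mu\hat Y_e\big).$$

When multiplied out, the right side is a combination of the products $\prod_{e\in T}\hat Y_e$ for $T\subseteq S$, with nonnegative constant coefficients. By (P1) and (P3) for $Y$, each such product has expectation at most $\prod_{e\in T}\hat y_e$. Taking expectations and using (2) and Lemma 2.4, we get

$$\mathbf E\Big[\prod_{e\in S}\hat X_e\Big]\le\prod_{e\in S}\big((1-\mu)\hat Z_e+\mu\hat y_e\big)=\prod_{e\in S}\hat x_e=\prod_{e\in S}\Pr[X_e=b].\qquad∎$$

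**Theorem 2.6** *For every bipartite graph $(A,B,E)$ and every $x\in[0,1]^E$, Algorithm Round returns $X\in\{0,1\}^E$ satisfying (P1), (P2) and (P3). The number of arithmetic operations and biased coin tosses is always bounded by a polynomial in the size of the graph. For rational $x$, all numbers used have bit-length polynomial in the input length.*

**Proof:** The three properties are Lemmas 2.3–2.5. There are at most $m+1$ calls in all, and each does polynomial work by Lemmas 2.1 and 2.2. If the entries of $x$ have a common denominator $N$ and $\mu>0$, then $\mu=M/N$ for a positive integer $M<N$. The entries of $y=Z+(Nx-NZ)/M$ then have the common denominator $M$, so this denominator decreases with each call. ∎

## 3. Existence without Recursion

In this section we obtain a distribution satisfying (P1)–(P3) directly from Section 2.1. Niazadeh, Paes Leme & Schneider [12, 13] give explicit distributions on matchings and flows with prescribed marginals, and their construction suggested this argument. A related process of random swaps on integral solutions is used for submodular maximization in [9].

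We define a Markov chain on the roundings of $x$, which form a finite set that is nonempty by Lemma 2.2. At state $X$, write $x-X=\sum_k\lambda_kC_k$ by Lemma 2.1. Move to $X+C_k$ with probability $\lambda_k/m$, and stay at $X$ with the remaining probability.

The weights of the cycles through an arc $e$ sum to $|x_e-X_e|<1$. So these probabilities are valid, and $e$ changes with probability exactly $|x_e-X_e|/m$. A move turns each error $t\in(0,1)$ on its cycle into $1-t$, so the new state is again a rounding.

**Theorem 3.1** *Every stationary distribution of this chain satisfies (P1), (P2) and (P3).*

**Proof:** Every state satisfies (P2). The expected move from $X$ is $(x-X)/m$. It averages to zero under a stationary distribution, which gives (P1).

For (P3), use hats as before, and let $p(S)$ be the stationary probability of the event that $X_e=b$ for all $e\in S$. By (1), no move changes two edges of $S$ that have the same value. So the probability that a step leaves the event is exactly $p(S)\sum_{e\in S}(1-\hat x_e)/m$.

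For the same reason, a step can enter the event only from a state in which exactly one edge $e\in S$ differs from $b$. That edge changes with probability $\hat x_e/m$. Leaving and entering are equally likely, so

$$p(S)\sum_{e\in S}(1-\hat x_e)\le\sum_{e\in S}\hat x_e\,\big(p(S\setminus\{e\})-p(S)\big).$$

This says that $|S|\,p(S)\le\sum_{e\in S}\hat x_e\,p(S\setminus\{e\})$. Since $p(\emptyset)=1$, induction on $|S|$ gives $p(S)\le\prod_{e\in S}\hat x_e$. ∎

Every finite Markov chain has a stationary distribution, so the required distribution exists.
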